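# Best m-term Approximation and Sobolev Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1\le p<q<\infty$ and $r=1/p-1/q$. We consider function spaces $W$ on a standard probability space which separate points and are stable under $\ell_p$-contractions. First order Sobolev spaces on arbitrary open sets of finite measure are examples. We shall prove that a Sobolev inequality $W\hookrightarrow L_q$ always comes from a one-dimensional embedding. There is one measure preserving map $T$, defined on $[0,1]$, such that for every $f\in W$ the function $f\circ T$ belongs to $B^r_{p,\infty}(0,1)$ and has $L_q$-normalized Haar coefficients in $\ell_{p,\infty}$. This yields a Parseval frame with $m$-term approximation rate $m^{-r}$ in the limiting space $L_q$. It also yields a Cwikel–Lieb–Rozenblum inequality for $p$-energies. No regularity, doubling or local Poincaré condition is assumed.

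## 1 Introduction

For a system $\Phi=(\phi_i)_i$ in $L_q$ and a seminormed space $W\subset L_q$ we put

$$\sigma_m(W,L_q,\Phi):=\sup_{\|f|W\|\le1}\ \inf\Big\{\Big\|f-\sum_{i\in\Lambda}c_i\phi_i\Big|L_q\Big\|:\ |\Lambda|\le m,\ c_i\in\mathbb R\Big\}.$$

Throughout, $1\le p<q<\infty$ and $r:=1/p-1/q$.

Hansen and Sickel [14] determined these widths for wavelet bases and embeddings of Besov and Lizorkin–Triebel spaces. For the non-compact embedding $\dot F^{dr}_{p,v}(\mathbb R^d)\hookrightarrow L_q(\mathbb R^d)$ they obtained the order $m^{-r}$. The upper bound means that the $L_q$-normalized wavelet coefficients belong to $\ell_{p,\infty}$. For $p>1$ this property has since been characterized by differences [11]. For $W^1_1$ and $BV$ it was proved in [8, 7].

These results use the geometry of $\mathbb R^d$. In particular, spaces on open sets are defined in [14] by restriction. For the intrinsic space $W^1_p(\Omega)$ on an irregular set, restricted wavelets are in general unsuitable, since they do not see which parts of $\Omega$ are well connected. On the other hand, the exponent $r$ depends only on $p$ and $q$. This suggests the question studied here: *does the mere continuity of the embedding force the existence of a wavelet-like system with rate $m^{-r}$?* For smoothness of order at most one, in the sense of Definition 1, the answer is yes.

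We recall the closest earlier work.

- Widths of compact Sobolev embeddings were estimated by Birman and Solomyak [4] on cubes, and later under geometric conditions such as the John condition, see e.g. [24].
- Bernstein numbers of the Euclidean limiting embedding were found in [5, 17].
- For $p=2$, a Sobolev inequality alone implies eigenvalue bounds of Weyl and Cwikel–Lieb–Rozenblum type [6, 19, 18, 13, 12]. These proofs use the spectral theory of a linear operator.

Our proof has two parts. First we construct averaging kernels on all scales which satisfy a weak-type inequality for differences, modelled on [11]. On a single scale this is a converse to the passage from pseudo-Poincaré to Sobolev inequalities, cf. [22]. Then we round these kernels to nested partitions. Repeated halving with the Lovász local lemma is a known method in graph sparsification [3, 2], and we also use Maurey's empirical method [21]. The difficulty in both parts is to obtain constants independent of the number of functions and of scales.

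The paper is organized as follows. Section 2 contains the main results and comments. In Section 3 we turn to eigenvalues. The proofs are given in Section 4.

### Notation

Functions are real-valued. Unless indicated otherwise, $c,c_1,\dots$ are positive constants depending only on $p$ and $q$. By $h_I$ we denote the $L_2$-normalized Haar function of a dyadic interval $I\subset[0,1]$, and

$$\lambda_I(g):=|I|^{1/q-1/2}\langle g,h_I\rangle .$$

We use $\|\lambda|\ell_{p,\infty}\|^p:=\sup_{\tau>0}\tau^p\,|\{I:|\lambda_I|>\tau\}|$.

## 2 Sobolev inequalities and the widths of best m-term approximation

### 2.1 Admissible spaces

**Definition 1.** Let $X$ be a standard Borel space. A seminormed linear space $W$ of Borel functions on $X$ is called *$p$-admissible* if the following holds.

(i) Let $U=(U_k)_k:\mathbb R^N\to\mathbb R^{N'}$ be $1$-Lipschitz for the $\ell_p$-norms, with $U(0)=0$. Then for all $f_1,\dots,f_N\in W$ we have $U_k(f_1,\dots,f_N)\in W$ and
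$$\sum_k\|U_k(f_1,\dots,f_N)|W\|^p\le\sum_i\|f_i|W\|^p .$$

(ii) Some countable subset of $W$ separates the points of $X$.

**Remark 1.** (i) The first condition is a special case of the generalized contraction property of Kajino and Shimizu [16].

(ii) For every open $\Omega\subset\mathbb R^d$ the space $W^1_p(\Omega)$ is $p$-admissible, both with $\|\nabla f|L_p\|$ and with $(\|f|L_p\|^p+\|\nabla f|L_p\|^p)^{1/p}$. Indeed, absolute continuity on lines gives $\sum_k|\partial_\theta U_k(f_1,\dots,f_N)|^p\le\sum_i|\partial_\theta f_i|^p$ a.e. for each direction $\theta$, and we average over $\theta$. The same applies to zero boundary values and to Riemannian manifolds.

(iii) Every seminorm $(\iint|f(x)-f(y)|^p\,d\gamma(x,y))^{1/p}$ satisfies the first condition. This covers Slobodeckij spaces and weighted graphs.

### 2.2 Decay of Haar coefficients

**Theorem 1.** *Let $1\le p<q<\infty$, let $W$ be $p$-admissible, and let $\mu$ be a probability measure on $X$. Suppose that*
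$$\inf_{\gamma\in\mathbb R}\|f-\gamma|L_q(\mu)\|\le S\,\|f|W\|,\qquad f\in W. \tag{1}$$
*Then there is a measure preserving map $T:[0,1]\to X$ such that for all $f\in W$*
$$\big\|(\lambda_I(f\circ T))_I\big|\ell_{p,\infty}\big\|+\sup_{n\ge0}\Big(\sum_{|I|=2^{-n}}|\lambda_I(f\circ T)|^p\Big)^{1/p}\le c\,S\,\|f|W\| . \tag{2}$$
*The constant $c$ depends only on $p$ and $q$.*

**Remark 2.** (i) Up to the mean value, the first term in (2) is an equivalent quasi-norm of the approximation space $\mathcal A^r_\infty(L_q(0,1))$ of the Haar system, see [9, 14]. The second is an equivalent norm of $B^r_{p,\infty}(0,1)$, because $0<r<1/p$, see [23, Chapter 2].

(ii) In contrast to the decreasing rearrangement, the map $f\mapsto f\circ T$ is linear. One may view $T$ as a measurable space-filling curve. We do not claim that it is injective or continuous.

(iii) The fine indices cannot be lowered to $\ell_p$ or to $B^r_{p,v}$ with $v<\infty$. Take $W=W^1_p((0,1)^d)$ with $p<d$ and $r=1/d$. On any interval of length $2^{-n}$, a measure preserving $T$ has distance $\gtrsim2^{-n/d}$ from any given point on half of that interval. Hence, for some coordinate function, the sums over $|I|=2^{-n}$ in (2) do not tend to zero.

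### 2.3 Widths of best m-term approximation

Define $T_*$ by $\int (T_*g)f\,d\mu=\int_0^1g\,(f\circ T)\,dt$. It is a conditional expectation, so it is a contraction in every Lebesgue norm, and $T_*(f\circ T)=f$. We put
$$\phi_I:=T_*h_I,\qquad\Phi:=\{1\}\cup(\phi_I)_I .$$

**Theorem 2.** *Under the assumptions of Theorem 1, $\Phi$ is a Parseval frame of $L_2(\mu)$ with the following properties.*

(i) *Let $\mathcal G_mf:=\int f\,d\mu+\sum_{I\in\Lambda}\langle f,\phi_I\rangle\phi_I$, where $\Lambda$ indexes $m-1$ largest values of $|I|^{1/q-1/2}|\langle f,\phi_I\rangle|$. Then*
$$\|f-\mathcal G_mf|L_q\|\le c\,S\,m^{-r}\|f|W\|,\qquad m\in\mathbb N .$$
*In particular, $\sigma_m(W,L_q,\Phi)\le c\,S\,m^{-1/p+1/q}$.*

(ii) *The linear partial sums with $2^n$ terms satisfy*
$$\Big\|f-\int f\,d\mu-\sum_{|I|>2^{-n}}\langle f,\phi_I\rangle\phi_I\Big|L_p\Big\|\le c\,S\,2^{-nr}\|f|W\| .$$

**Remark 3.** For $m=1$, part (i) gives back (1) up to a constant. Thus, for admissible spaces, the Sobolev inequality is equivalent to the existence of such a frame. The frame depends on $W$ and $\mu$, and it need not be a basis.

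**Corollary 1.** *Let $W$ be a normed $p$-admissible space with $\|f|L_q(\mu)\|\le S\|f|W\|$, where $\mu(X)=1$ and functions equal a.e. are identified. Let $1\le p_1<q$. Then the embedding $W\to L_{p_1}(\mu)$ factors through $B^r_{p,\infty}(0,1)\to L_{p_1}(0,1)$. For every sequence of $s$-numbers,*
$$s_m\big(W\to L_{p_1}(\mu)\big)\le c\,S\,s_m\big(B^r_{p,\infty}(0,1)\to L_{p_1}(0,1)\big).$$

For instance, let $\Omega\subset\mathbb R^d$ be any open set of finite measure with $W^1_p(\Omega)\hookrightarrow L_q(\Omega)$. Then the approximation numbers of $W^1_p(\Omega)\to L_p(\Omega)$ are $O(m^{-r})$. For $q=dp/(d-p)$, $p<d$, this is the order known for the cube.

## 3 Eigenvalue estimates

Let $A$ be a compact symmetric subset of the unit sphere of $W$. Its genus $\operatorname{gen}A$ is the least $k$ for which there is an odd continuous map $A\to\mathbb R^k\setminus\{0\}$.

**Theorem 3.** *Let $W$ be $p$-admissible, let $\mu$ be $\sigma$-finite, and suppose $\|f|L_q(\mu)\|\le S\|f|W\|$ on $W$. Let $A$ be as above.*

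(i) *If $\operatorname{gen}A\ge m$, then $\min_{f\in A}\|f|L_q\|\le c\,S\,m^{-r}$.*

(ii) *If $V\ge0$ and $\int V|f|^p\,d\mu\ge1$ for all $f\in A$, then*
$$\operatorname{gen}A\le c\,S^{1/r}\int V^{q/(q-p)}\,d\mu .$$

(iii) *If $\mu(X)<\infty$, the Lusternik–Schnirelmann values satisfy*
$$\inf_{\operatorname{gen}A\ge m}\ \max_{f\in A}\|f|L_p\|^{-p}\ \ge\ c\,S^{-p}\big(m/\mu(X)\big)^{1-p/q}.$$

**Remark 4.** For $p=2$, parts (ii) and (iii) correspond to the results of [19, 18] and [6]. For the $p$-Laplacian on a fixed closed manifold, the asymptotics are given in [20]. The bound (iii) holds for every $m$ and involves only the Sobolev constant and the volume. For example, let $\Omega$ be a bounded open subset of a $d$-dimensional Cartan–Hadamard manifold and $1<p<d$. By the Sobolev inequality of [15], the $m$-th variational Dirichlet eigenvalue of the $p$-Laplacian is at least $c(d,p)(m/|\Omega|)^{p/d}$. No lower curvature bound is needed.

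## 4 Proofs

### 4.1 Preparations

We normalize $S=1$. Passing to $X\times[0,1]$, we may assume that $\mu$ has no atoms. Separation of points is used only in the last step of Subsection 4.6, where we return to $X$.

Put $a:=(p+q)/2$, $b:=1/2$ and $\psi(t):=\min(t^a,t^b)$. Then $b<p<a<q$ and $\psi(t)\le t^p$. The letter $\varphi$ stands for either $\psi$ or $t\mapsto t^p$. In both cases $\varphi^{1/a}$ is subadditive and
$$\sigma^b\varphi(t)\le\varphi(\sigma t)\le\sigma^a\varphi(t),\qquad\sigma\ge1. \tag{3}$$

Let $K$ be a large integer, depending only on $p$ and $q$, and put $t_j:=K^{j/q}$. Constants $c$ do not depend on $K$, while constants $c_K$ may.

**Lemma 1.** *Let $F=(f_1,\dots,f_N)\in W^N$, let $\nu$ be its distribution, and let $\bar\alpha_i>0$. Suppose finitely many functions $U_k$ on $\mathbb R^N$ satisfy $\sum_k|U_k(\xi)-U_k(\eta)|^p\le\sum_i\bar\alpha_i|\xi_i-\eta_i|^p$. If $U_k$ takes each of the values $0$ and $h_k>0$ on a set of $\nu$-measure at least $m_k$, then*
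$$\sum_kh_k^p\,m_k^{p/q}\le2^p\sum_i\bar\alpha_i\|f_i|W\|^p .$$

*Proof.* The distance of $U_k\circ F$ from the constants in $L_q$ is at least $h_km_k^{1/q}/2$. Apply (1) to $U_k\circ F-U_k(0)$, and Definition 1(i) to the functions $\bar\alpha_i^{1/p}f_i$. ∎

### 4.2 An estimate on all scales

Fix $F$ and $\nu$ as in Lemma 1. Let $\alpha_i\ge0$ and $\alpha_{i,j}\ge0$, $j\in\mathbb N$, satisfy
$$\tfrac12\alpha_{i,j}\le\alpha_{i,j+1}\le2\alpha_{i,j},\qquad0<\bar\alpha_i:=\alpha_i+\sum_j\alpha_{i,j}<\infty .$$
We define translation invariant metrics on $\mathbb R^N$ by
$$\rho_j(\xi)^a:=\sum_i\alpha_i\,\psi(|\xi_i|/t_j)+\sum_i\alpha_{i,j}\,|\xi_i/t_j|^p .$$
For large $K$,
$$K^{b/q}\rho_{j+1}^a\le\rho_j^a\le K^{a/q}\rho_{j+1}^a. \tag{4}$$

Let $R_j(\xi)$ be the least radius for which the closed $\rho_j$-ball about $\xi$ has measure at least $K^{-j}$. The open ball of this radius has measure at most $K^{-j}$. The function $R_j$ is $1$-Lipschitz for $\rho_j$.

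**Proposition 1.** *We have*
$$\sum_{j\ge1}K^j\int R_j^a\,d\nu\le c_K\sum_i\bar\alpha_i\|f_i|W\|^p .$$

*Proof. Step 1. Discretization of $\rho_j$.* For $\iota=(i,k)$ with $k\in\mathbb Z$ put
$$\xi_\iota:=2^{-k}\xi_i,\qquad\omega_\iota:=\alpha_i\psi(2^k),\qquad\omega^j_\iota:=\omega_\iota+\alpha_{i,j}2^{kp}.$$
By (3) there is $c_1\ge1$ such that
$$c_1^{-1}\rho_j(\xi)^a\le\sum_{|\xi_\iota|\ge4t_j}\omega^j_\iota\le\sum_{|\xi_\iota|\ge t_j}\omega^j_\iota\le c_1\rho_j(\xi)^a. \tag{5}$$
Since $b<p<a$, we also have $\sum_\iota\omega_\iota|\xi_\iota|^p\le c\sum_i\alpha_i|\xi_i|^p$. Put $\varepsilon_0:=(2c_1^2)^{-1/a}/4$ and assume $K^{-rp/4}\le\varepsilon_0^a/2$.

*Step 2. Reduction to good levels.* Call $j$ *good* for $\xi$ if $R_j(\xi)>0$ and $t_{j+1}R_{j+1}(\xi)\le\varepsilon_0t_jR_j(\xi)$. If $j$ is not good, then, because $1-a/q=rp/2$,
$$K^jR_j(\xi)^a\le\tfrac12K^{j+1}R_{j+1}(\xi)^a. \tag{6}$$

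We claim that, for a.e. $\xi$, every $j$ with $R_j(\xi)>0$ has a good level $j'\ge j$. In the proof of this claim the constants may depend on $F$ and on the weights.

Take a grid of cubes $Q$ of side $h$. All but at most $2\cdot3^N$ of them satisfy $\nu(3Q)\le1/2$. For these, Lemma 1 with the functions $(h-\operatorname{dist}_\infty(\cdot,Q))_+$ gives $\sum\nu(Q)^{p/q}=O(h^{-p})$. With $h=K^{-3jr/4}$, the cubes of measure less than $K^{-j}$ therefore have total measure $O(K^{-jrp/4})$. By the Borel–Cantelli lemma, for a.e. $\xi$ and large $j$,
$$(t_jR_j(\xi))^a=O(h^a+t_j^{a-p}h^p)=O(K^{-jrp/4})=o(\varepsilon_0^{aj}).$$
This proves the claim.

By (6), it now suffices to estimate $\sum_jK^j\int_{\{j\text{ good}\}}R_j^a\,d\nu$.

*Step 3. Selection of balls.* If $j$ is good for $\xi$, then by (4) the closed $\rho_j$-ball about $\xi$ of radius $\varepsilon_0R_j(\xi)$ has measure at least $K^{-j-1}$. Let $\mathcal B_j$ be a maximal disjoint family of such balls. It is finite. For $B\in\mathcal B_j$, let $\xi^B$ be its centre and $R_B:=R_j(\xi^B)$.

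If $j$ is good for $\xi$, its ball meets some $B\in\mathcal B_j$. The Lipschitz property gives $R_j(\xi)\le2R_B$ and $\rho_j(\xi-\xi^B)<R_B$. Hence
$$K^j\int_{\{j\text{ good}\}}R_j^a\,d\nu\le2^a\sum_{B\in\mathcal B_j}R_B^a. \tag{7}$$

Let $B^*$ be the open $\rho_j$-ball about $\xi^B$ of radius $R_B/4$. If $\xi\in B^*$, then $\frac34R_B\le R_j(\xi)\le\frac54R_B$, and $B$ lies in the open ball about $\xi$ of radius $R_j(\xi)$. Consequently each point belongs to at most $K$ sets $B^*$ of a given level. Moreover, (4) yields $R_j^a\le K^{-(j-j')b/q}R_{j'}^a$ for $j'<j$. For large $K$ we obtain
$$(R_B/R_{B'})^{a/p}\le c\,4^{j'-j}\qquad\text{if }B\in\mathcal B_j,\ B'\in\mathcal B_{j'},\ j'<j,\ B^*\cap B'^*\ne\emptyset. \tag{8}$$

*Step 4. Test functions.* We construct locally Lipschitz functions $u_B$ with $1_B\le u_B\le1_{B^*}$, by induction on the level. The coordinates will be damped where earlier levels have already used them.

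Let $0<\varepsilon\le1/(8K)$. Let $\chi$ be $0$ on $[0,2]$, $1$ on $[3,\infty)$, and affine in between. For $B\in\mathcal B_j$ define
$$n_{j,\iota}(\xi,y):=\sum_{j'<j}\sum_{B'\in\mathcal B_{j'}}\big(u_{B'}(\xi)-2^{j'-j}\big)_+\,1\{|y-\xi^{B'}_\iota|\le4t_{j'}\},$$
$$z_{j,\iota}(\xi):=\int_0^{\xi_\iota}e^{-\varepsilon n_{j,\iota}(\xi,y)}\,dy,$$
$$H_B:=\sum_\iota\omega^j_\iota\,\chi\big(|z_{j,\iota}-\xi^B_\iota|/t_j\big),\qquad u_B:=1-\chi\big(3c_14^aH_B/R_B^a\big).$$
We have $|z_{j,\iota}(\xi)-\xi_\iota|\le8\varepsilon K\sum_{j'<j}t_{j'}\le t_j$. By (5), $H_B(\xi)$ is therefore within a factor $c_1$ of $\rho_j(\xi-\xi^B)^a$. This gives $1_B\le u_B\le1_{B^*}$.

The series for $H_B$ converges locally uniformly. At a point $\xi$, only the indices in
$$A_B:=\{\iota:\ t_j\le|\xi_\iota-\xi^B_\iota|\le4t_j\}$$
contribute to its derivative. For each $i$ there are at most three of them, and $\omega^j_\iota2^{-k}$ stays bounded as $k\to-\infty$. So $u_B$ is locally Lipschitz.

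*Step 5. The joint Lipschitz constant.* We consider finitely many levels. A dot denotes the derivative along a line with direction $\eta$. Almost everywhere on this line,
$$|\dot z_{j,\iota}|\le e^{-\varepsilon n_{j,\iota}(\xi,\xi_\iota)}|\eta_\iota|+8\varepsilon\sum_{j'<j}\sum_{B'\in\mathcal B_{j'}}2^{j-j'}t_{j'}\,u_{B'}|\dot u_{B'}| .$$
Put $G_B:=R_B^a\,t_j^p\,u_B|\dot u_B|^p$. On $B^*$ we have $\sum_{A_B}\omega^j_\iota\le c_1R_B^a$. Hölder's inequality, (8) and the bounded overlap give
$$\begin{aligned}G_B&\le c\,u_B\sum_{\iota\in A_B}\omega^j_\iota|\dot z_{j,\iota}|^p\\&\le c\,u_B\sum_{\iota\in A_B}\omega^j_\iota\,e^{-\varepsilon n_{j,\iota}(\xi,\xi_\iota)}|\eta_\iota|^p+c\,\varepsilon^pK^{p-1}u_B\sum_{j'<j}2^{j'-j}\sum_{B'\in\mathcal B_{j'}}G_{B'} .\end{aligned}$$
Summed over all $B$, the last term is at most $c(\varepsilon K)^p\sum_{B'}G_{B'}$. We absorb it by taking $\varepsilon K$ to be a small constant.

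For the first term put $m_{j,\iota}:=\sum_{B\in\mathcal B_j}u_B\,1\{|\xi_\iota-\xi^B_\iota|\le4t_j\}\le K$. Then $n_{j,\iota}(\xi,\xi_\iota)\ge\sum_{j'\le j}m_{j',\iota}-2K$. Comparison with an integral shows
$$\sum_jm_{j,\iota}\,e^{-\varepsilon n_{j,\iota}(\xi,\xi_\iota)}\le2/\varepsilon .$$
We use this for the part $\omega_\iota$ of $\omega^j_\iota$, and the bounded overlap for the other part. It follows that
$$\sum_BG_B\le\frac c\varepsilon\sum_\iota\omega_\iota|\eta_\iota|^p+cK\sum_{i,j}\alpha_{i,j}|\eta_i|^p\le cK\sum_i\bar\alpha_i|\eta_i|^p .$$

The functions $U_B:=R_B^{a/p}t_ju_B^2$ satisfy $|\dot U_B|^p\le2^pG_B$. After integration along segments, Lemma 1 applies to a fixed multiple of them, with $m_B=K^{-j-1}$. We get $\sum_BR_B^a\le c_K\sum_i\bar\alpha_i\|f_i|W\|^p$. Together with (7) this completes the proof. ∎

### 4.3 Averaging kernels

A *partition of level $j\ge0$* is a finite partition of $X$ whose cells have measure in $[K^{-j},3K^{-j}]$. A *kernel of level $j\ge1$* is a symmetric measurable function $0\le P\le K^j$ on $X\times X$ with $\int P(x,y)\,d\mu(y)=1$. For $j\le0$ we always put $P_j:=1$. For $g\in L_p$ let
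$$E_\varphi(g,\mathcal P):=\min_{g'}\int\varphi(|g-g'|)\,d\mu,\qquad D_\varphi(g,P):=\iint\varphi(|g(x)-g(y)|)\,P\,d\mu\,d\mu,$$
where $g'$ runs through the functions constant on the cells of $\mathcal P$. The index $p$ refers to $\varphi(t)=t^p$.

**Proposition 2.** *Let $f_1,\dots,f_N\in W$, $e_i>\|f_i|W\|^p$ and $J\in\mathbb N$. There are kernels $P_j$ of level $j$, $1\le j\le J$, and a partition $\mathcal P_J$ of level $J$ such that, for all $i$,*
$$\sum_{j=-\infty}^JK^jD_\psi(f_i/t_j,P_j)+\sup_{j\le J}K^jD_p(f_i/t_j,P_j)\le c_K\,e_i, \tag{9}$$
$$K^JE_p(f_i/t_J,\mathcal P_J)\le c_K(e_1+\dots+e_N). \tag{10}$$

*Proof. Step 1.* Fix weights as in Subsection 4.2, a level $j$, and $\delta>0$. We choose points $\xi^1,\xi^2,\dots$ successively. A point $\xi$ is available if $\rho_j(\xi-\xi^k)>2\max(R_j(\xi),R_j(\xi^k))$ for all points already chosen. Among the available points we take one which minimizes $R_j$ up to $\delta$.

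The closed balls about $\xi^k$ of radius $R_j(\xi^k)$ are disjoint, so the process stops. Every $\xi$ is then within distance $2R_j(\xi)+2\delta$ of a chosen point. The Voronoi cell of $\xi^k$ contains its ball. Taking preimages under $F$, we obtain a partition $\mathcal Q_j$ of $X$ with cells of measure at least $K^{-j}$.

The function $P_j:=\sum_{A\in\mathcal Q_j}1_{A\times A}/\mu(A)$ is a kernel of level $j$. For small $\delta$, Proposition 1 gives
$$\sum_{j=1}^J\sum_iK^j\big(\alpha_iD_\psi(f_i/t_j,P_j)+\alpha_{i,j}D_p(f_i/t_j,P_j)\big)\le c_K\sum_i\bar\alpha_ie_i. \tag{11}$$
Take $\alpha_i=0$ and $\alpha_{i,j}=2^{-|j-J|}$, and subdivide the large cells of $\mathcal Q_J$. This gives (10).

*Step 2.* Consider the $N(J+1)$ quantities $\sum_{j=1}^JK^jD_\psi(f_i/t_j,P_j)$ and $K^jD_p(f_i/t_j,P_j)$. As the kernels vary, they fill a convex set.

Suppose they cannot all be made smaller than $4c_Ke_i$ at the same time, with $c_K$ from (11). By separation there are multipliers $\alpha_i,\alpha'_{i,j}\ge0$, not all zero, such that their weighted sum is always at least $4c_K\sum_i(\alpha_i+\sum_j\alpha'_{i,j})e_i$. Put $\alpha_{i,j}:=\sum_{j'}2^{-|j-j'|}\alpha'_{i,j'}$ and omit the indices with $\bar\alpha_i=0$. Then (11) gives a contradiction.

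Finally, for $j\le0$, (1) yields $K^jD_\varphi(f_i/t_j,1)\le2^pK^{jrp}e_i$, which is summable. ∎

### 4.4 A sampling lemma

Let $Y$ and $Z$ be finite sets and let $M>0$. For $0\le l<l_*$ let $\mathcal N_l$ be a partition of $Y$ into sets of at most $M^l$ elements. To each $z\in Z$ we attach a set $V(z)\subset Y$ with $|V(z)|\le M$. We use the following terms.

- A *site* of level $l$ is a pair $(l,B)$ with $B\in\mathcal N_l$. It is *at* $z$ if $B\cap V(z)\ne\emptyset$.
- A *word* $w$ assigns an integer label to every site. Its length is
$$|w|:=\sum_{w(l,B)\ne0}\big(l+1+\log|w(l,B)|\big).$$
- A *rule* computes states $\theta_l(z)$ from a word, starting with $\theta_{l_*}(z)=0$. The state $\theta_l(z)$ is a function of $l$, $z$, $\theta_{l+1}(z)$ and the labels of the sites of level $l$ at $z$. It must be $0$ if $\theta_{l+1}(z)$ and all these labels are $0$. Otherwise the states are arbitrary.

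For a given rule we put $A_l(w):=\{z:\theta_l(z)\ne0\}$.

**Lemma 2.** *Let $M$ exceed an absolute constant, and let $\nu$ be a measure on $Z$. Let $\mathcal S$ be a family of subsets of $Z$ which contains all sets $\{z:y\in V(z)\}$, $y\in Y$. Suppose that $\nu(\Sigma)\le M$ for $\Sigma\in\mathcal S$, and that each $z$ lies in at most $M$ members of $\mathcal S$. Let at most $M$ rules be given. Then there is a measure $n$ on $Z$ with values in $\mathbb N_0$ such that*
$$|n(\Sigma)-\nu(\Sigma)|\le\tfrac12\nu(\Sigma)+c\log M,\qquad\Sigma\in\mathcal S, \tag{12}$$
*and, for each of the rules and every word $w$,*
$$n(A_0(w))\le c\sum_{l\ge0}M^{-l}\nu(A_l(w))+c\,|w|\log M. \tag{13}$$
*Here $c$ is absolute.*

*Proof.* In Steps 1 and 2 we fix $k\ge1$ and put $R:=2^{k+1}M$ and $\delta:=2^{-k/2}/10$. Then $\delta^2\ge1/R$. We also fix $O\subset Z$ with $|O\cap\Sigma|\le R$ for all $\Sigma\in\mathcal S$, and we replace $Z$ by $O$. A site of level $l$ is then at no more than $R^{l+1}$ points.

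*Step 1. Counting words.* Fix a rule and a level $l_0$, and disregard all levels below $l_0$. Call $w$ *decomposable* if it is the sum of two nonzero words $w',w''$ with disjoint supports such that each $A_l(w)$ is the disjoint union of $A_l(w')$ and $A_l(w'')$. We claim that for every $z_0$
$$\sum_{\substack{w\text{ indecomposable}\\ z_0\in A_{l_0}(w)}}\exp\Big(-6|w|\log R-\sum_{l>l_0}R^{-3l}|A_l(w)|\Big)\le1. \tag{14}$$

We read the labels of $w$ one at a time. Let $w'$ be the part read so far, extended by zero. An unread site of level $l$ is *due* if it is at a point $z$ for which one of the following holds:

(a) $z=z_0$;

(b) $w'$ has a nonzero label of level at most $l$ at $z$;

(c) $z\in A_{l+1}(w')$.

We always read a due site of the highest level, with ties broken in a fixed order. We stop when no site is due.

*Substep 1.1.* When a site of level $l$ is read, we have $A_{l+1}(w')\subset A_{l+1}(w)$. Indeed, let $z\in A_{l+1}(w')$, and let $i>l$ be the least level at which $w'$ has a nonzero label at $z$. The states of $z$ under $w'$ are nonzero on the levels $l+1,\dots,i$. No site above level $l$ is due. By (b) and (c), all sites at $z$ above level $l$ have therefore been read, which proves the inclusion.

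Hence the number of sites of level $l$ that are read is at most
$$M\big(1+|w|R^{l+1}+|A_{l+1}(w)|\big). \tag{15}$$

*Substep 1.2.* At the end put $w'':=w-w'$ and fix $z$. If all sites at $z$ have been read, then $w$ and $w'$ give the same states at $z$, and $w''$ gives zero states.

Otherwise let $l$ be the highest level of an unread site at $z$. The same conclusion holds above level $l$. Since this site is not due, the state on level $l+1$ is zero, and $w'$ has no nonzero label at $z$ on the levels $\le l$. On these levels $w$ and $w''$ give the same states, and $w'$ gives zero states.

Thus $w',w''$ split all sets $A_l(w)$. For a word in (14) we have $w'\ne0$ by (a), and hence $w'=w$.

*Substep 1.3.* Apply the reading procedure to a random word with independent labels. On level $l$, give the label $i\ne0$ probability $R^{-3l-4}/(4i^2)$. The label $0$ then has probability at least $\exp(-2R^{-3l-4})$. The procedure returns a given $w$ from (14) whenever the random word agrees with $w$ on the sites read for $w$. By (15) and $2M\le R$, this has probability at least the corresponding term of (14). The claim follows.

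*Step 2. Choice of signs.* Let $\epsilon_z$ be independent random signs and $\epsilon(A):=\sum_{z\in A}\epsilon_z$. By Hoeffding's inequality,
$$\mathbb P\big(\epsilon(A)>\delta|A|+t/\delta\big)\le e^{-t-\delta^2|A|/2}. \tag{16}$$
We forbid this event in two cases. The first is $A\in\mathcal S$ with $t=4\log R$, for both $\epsilon$ and $-\epsilon$. The second is $A=A_{l_0}(w)\ne\emptyset$, for every rule, every $l_0$ and every indecomposable $w$, with
$$t=10|w|\log R+\sum_{l>l_0}R^{-3l}|A_l(w)| .$$

Give each event the weight $x=e^{-t}$. Since $|w|\ge l_0+1$, (14) shows that the events involving a fixed $z$ have total weight at most $4MR^{-4}\le\delta^2/4$. By (16), each event has probability at most $x\prod(1-x')$, where the product is over the events sharing a variable with it. This is the hypothesis of the Lovász local lemma [1, Lemma 5.1.1]. So any finite set of these events can be avoided. There are only finitely many choices of signs, hence all events can be avoided at once.

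Both $\epsilon(A)$ and its bound are additive under decompositions. Therefore the bound holds for all words.

*Step 3. Rounding.* For a large $k_0$, round $\nu$ down to a measure $\nu_{k_0}$ with values in $2^{-k_0}\mathbb N_0$, losing total mass at most $1$.

Suppose $\nu_k$ has values in $2^{-k}\mathbb N_0$ and $\nu_k(\Sigma)\le2M$ on $\mathcal S$. Let $O$ be the set where $2^k\nu_k$ is odd. Take the signs from Step 2 and put $\nu_{k-1}:=\nu_k+2^{-k}\epsilon1_O$. With $\gamma_k:=c\,2^{-k/2}(k+\log M)$ we obtain
$$|\nu_{k-1}(\Sigma)-\nu_k(\Sigma)|\le\delta\,\nu_k(\Sigma)+\gamma_k,$$
$$\nu_{k-1}(A_l)\le(1+\delta)\,\nu_k(A_l)+\delta\sum_{i>l}M^{-2i}\nu_k(A_i)+\gamma_k|w| .$$

The sum of all $\delta=\delta(k)$ is less than $1/4$, and $\sum_k\gamma_k\le c\log M$. The first inequality therefore preserves the condition $\nu_k(\Sigma)\le2M$ and gives (12) for $n:=\nu_0$. By the second, $\Pi_k:=\sum_lM^{-l}\nu_k(A_l)$ satisfies $\Pi_{k-1}\le(1+2\delta)\Pi_k+2\gamma_k|w|$. This gives (13). ∎

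### 4.5 From kernels to nested partitions

Put $\beta:=1-1/(4q)$, $s:=\lceil8q\rceil$ and $\kappa:=\lceil\log K\rceil$. Note that $s(1-\beta)\ge2$. The partitions below work for both choices of $\varphi$ simultaneously, so we omit this index.

We shall use a simple observation. A union of cells of level $j+1$ with measure at least $K^{-j}$ can be split greedily into unions with measure in $[K^{-j},3K^{-j}]$.

The next lemma uses given coarse partitions only to encode functions. Their quality enters with a small factor.

**Lemma 3.** *Let $j>s$ and $l_*:=j-s+1$. Let $Y$ be a partition of level $j+1$ and $P$ a kernel of level $j-s$. Let $\mathcal N_1,\dots,\mathcal N_{l_*}$ be successive coarsenings of $Y$, where $\mathcal N_l$ has level $l_*-l$. Then $Y$ has a coarsening $\mathcal P'$ of level $j$ such that, for every $g$ constant on the cells of $Y$,*
$$E(g,\mathcal P')\le c_2\,\kappa^7\,\Theta,$$
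*where*
$$\Theta:=D(g,P)+K^{2-s}H,\qquad H:=\sum_{l=1}^{l_*}\Big(\frac{2\cdot4^a}K\Big)^lE(g,\mathcal N_l).$$

*Proof.* We regard the cells of $Y$ as points. Put $v:=K^{-j-1}$, $Q:=K^{s+1}$ and $M:=Q^6$. Let $\mathcal N_0$ be the partition of $Y$ into points. For $l\ge1$, a cell of $\mathcal N_l$ has at most $3K^{s+l}\le M^l$ points.

*Step 1. Encoding.* For a function $x$ of $\tau>0$ let $\mathcal I[x]:=\int_0^\infty x(\tau)\varphi(\tau)\,d\tau/\tau$. By (3),
$$\mathcal I[1\{t>\tau\}]\asymp\mathcal I\big[1\{t\ge\tau\}(1+\log(t/\tau))\big]\asymp\varphi(t). \tag{17}$$
Let $g_l$ be a minimizer for $E_l:=E(g,\mathcal N_l)$. Thus $g_0=g$ and $g_{l_*}$ is constant.

Let $w_\tau(l,B)$ be the value of $4^l(g_l-g_{l+1})/\tau$ on $B$, rounded toward zero. Write $|w_\tau|=\ell_0+\ell_1$, where $\ell_0$ is the contribution of level $0$. From (17) we get
$$v\,\mathcal I[\ell_0]\le cKH,\qquad v\,\mathcal I[\ell_1]\le c\sum_{1\le l<l_*}(l+1)4^{al}K^{-s-l}(E_l+E_{l+1})\le cK^{1-s}H. \tag{18}$$

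The *basic rule* has functions on $V(z)$ as its states. It forms $\theta_{l+1}(z)+4^{-l}w(l,\cdot)$, and replaces the result by $0$ if its oscillation is at most $6\cdot4^{-l}$. For $w=w_\tau$, downward induction gives
$$\operatorname{osc}_{V(z)}\big(\theta_l(z)-g_l/\tau\big)\le11\cdot4^{-l},\qquad z\in A_l\ \Longrightarrow\ \operatorname{osc}_{V(z)}g_l>4^{-l}\tau. \tag{19}$$
Indeed, before the replacement the error is at most $(11/4+2)4^{-l}$.

*Step 2. A graph of bounded degree.* Let $Z=Y\times Y$, $V(y,y')=\{y,y'\}$ and
$$\nu(y,y'):=\frac Qv\iint_{y\times y'}P\,d\mu\,d\mu\le9 .$$
The row and column sums lie in $[Q,3Q]$. Apply Lemma 2 with the basic rule, including all points, rows and columns in $\mathcal S$. The integer weights $G(y,y'):=n(y,y')+n(y',y)$ define a graph on $Y$ with
$$G(y,y')\le c\kappa,\qquad Q/2\le d(y):=\sum_{y'}G(y,y')\le10Q .$$
Put $\langle g\rangle:=\frac vQ\sum_{y,y'}G(y,y')\varphi(|g(y)-g(y')|)$.

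By (19), every pair on which $g$ differs by more than $11\tau$ belongs to $A_0(w_\tau)$. Also
$$\frac vQ\,\mathcal I[\nu(A_l)]\le c\,4^{al}D(g_l,P)\le c\,4^{al}\big(D(g,P)+E_l\big).$$
Hence (13) and (18) yield
$$\langle g\rangle\le c\,\Theta,\qquad\text{and therefore}\qquad\langle g_l\rangle\le c\,(\Theta+E_l). \tag{20}$$

*Step 3. Construction of $\mathcal P'$.* Let $k:=K\kappa^3\le Q$. For fixed $y_0$, the numbers $kG(y_0,y)/d(y_0)$ lie in $[0,1]$ and have sum $k$. Hence they are the inclusion probabilities of a distribution $\pi_{y_0}$ on $k$-element sets $e$ of neighbours of $y_0$.

Now let $Z$ consist of the pairs $z=(y_0,e)$. Let $V(z)$ be the set of points within graph distance $2$ of $y_0$, and put
$$\nu(z):=\frac{\kappa^2d(y_0)}{kQ}\,\pi_{y_0}(e).$$
Then $\nu\{z:y\in e\}=\kappa^2d(y)/Q$. Both $|V(z)|$ and $\nu\{z:y\in V(z)\}$ are at most $cQ^2$. We include the sets $\{z:y\in e\}$ in $\mathcal S$.

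We use $k^2$ rules, which agree with the basic rule on the levels $l\ge1$. On level $0$ they compute a number $\hat g(y)$ for each $y\in e$:

- If $y$ has neighbours with nonzero label, take the first such neighbour $y'$ in a fixed order and put $\hat g(y):=\theta_1(z)(y')+w(0,y')$.
- Otherwise let $\hat g(y)$ be the lower median of $\theta_1(z)$ for the weights $G(y,\cdot)$.

The $i$-th rule puts $\theta_0(z)=1$ if $\hat g$ differs by more than $10$ on at least $i$ pairs in $e\times e$, and $\theta_0(z)=0$ otherwise.

Let $n$ be given by Lemma 2, and take each set $e$ with multiplicity $n(z)$. By (12), every point lies in at least one and at most $\kappa^3$ of these sets. So any $t$ of them cover at least $tK$ points. By Hall's theorem we can give each set $K$ of its points, disjointly. We give every remaining point to some set containing it. The resulting groups have measure at least $K^{-j}$, and we split them to obtain $\mathcal P'$.

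Let $\Delta_t(z)$ be the proportion of pairs in $e\times e$ on which $g$ differs by more than $t\tau$. Then
$$E(g,\mathcal P')\le c\,v\,\mathcal I\Big[k\sum_zn(z)\Delta_{18}(z)\Big]. \tag{21}$$

*Step 4. Shortening the word.* Fix $\tau$. Call an edge *long* if $g$ differs by more than $\tau$ on it, and put $\mathsf b:=Q^{-1}\sum_{\text{long}}G(y,y')$. By (20), $v\,\mathcal I[\mathsf b]\le c\Theta$. Let $Y_0:=\{y:w_\tau(0,y)\ne0\}$, so that $|Y_0|\le\ell_0$.

Form a random word $w$ from $w_\tau$ by keeping each label of level $0$ independently with probability $\kappa^3/Q$. All other levels are kept. Let $Y_*$ be the set of points $y$ for which one of the following holds:

1. At least a quarter of the weight $G(y,\cdot)$ lies on long edges.
2. A long edge joins $y$ to a point with nonzero label in $w$.
3. At least a quarter of the weight $G(y,\cdot)$ lies on $Y_0$, but no neighbour has a nonzero label in $w$.

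The first case covers at most $8\mathsf b$ points, and the second at most $\kappa^3\mathsf b$ on average. There are at most $80|Y_0|$ candidates for the third case. Each has at least $Q/(c\kappa)$ neighbours in $Y_0$, so it occurs with probability at most $e^{-\kappa^2/c}\le1/Q$. Thus
$$\mathbb E|Y_*|\le c\kappa^3\mathsf b+c\,\ell_0/Q,\qquad\mathbb E|w|\le\ell_1+\kappa^3\ell_0/Q. \tag{22}$$

By (19) there is a number $\gamma_z$ with $|\theta_1(z)-\gamma_z-g_1/\tau|\le2$ on $V(z)$. It follows that
$$|\hat g(y)-\gamma_z-g(y)/\tau|\le4,\qquad y\in e\setminus Y_* .$$
Indeed, if a labelled neighbour is used, the edge to it is not long. If the median is used, more than half of the weight lies on neighbours outside $Y_0$ joined by edges which are not long.

Let $\hat\Delta(z)$ be the proportion of pairs on which $\hat g$ differs by more than $10$. Then
$$\Delta_{18}\le\hat\Delta+2|e\cap Y_*|/k,\qquad\hat\Delta\le\Delta_2+2|e\cap Y_*|/k .$$
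A pair counted by $\Delta_2$ has a member joined to $y_0$ by a long edge. So $k\sum_z\nu(z)\Delta_2(z)\le2\kappa^2\mathsf b$. We average (13) over the $k^2$ rules and take expectations using (22). This gives
$$k\sum_zn(z)\Delta_{18}(z)\le c\kappa^7\Big(\mathsf b+\frac KQ\ell_0+K\ell_1\Big)+c\,k\sum_{l\ge1}M^{-l}\nu(A_l). \tag{23}$$

If $z\in A_l$, $l\geq1$, then by (19) the set $V(z)$ contains an edge on which $g_l$ differs by more than $4^{-l-1}\tau$. Hence $v\,\mathcal I[\nu(A_l)]\le cQ^34^{al}\langle g_l\rangle$. Moreover $kQ^3M^{-l}\le Q^{-1}K^{-l}$. We insert (23) into (21) and use (18) and (20). The assertion follows. ∎

Given kernels $P_j$ of level $j$, put
$$\Gamma_j(g):=\sum_{l\ge0}K^{-\beta l}D(g,P_{j-s-l}),\qquad L:=2c_2\kappa^7+1 .$$

**Proposition 3.** *Let $j\ge0$. Every partition $Y$ of level $j+1$ has a coarsening $\mathcal P$ of level $j$ such that*
$$E(g,\mathcal P)\le c_3L\big(\Gamma_j(g)+E(g,Y)\big),\qquad g\in L_p. \tag{24}$$

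*Proof.* We prove by induction on $j$ that one can achieve
$$E(g,\mathcal P)\le L\,\Gamma_j(g)\qquad\text{for all $g$ constant on the cells of }Y. \tag{25}$$
Applied to a minimizer for $E(g,Y)$, this implies (24) with a fixed $c_3\geq1$, because the weights in $\Gamma_j$ have sum at most $2$.

For $j\le s$ any coarsening of level $j$ will do, since $E(g,\mathcal P)\le D(g,1)\le\Gamma_j(g)$.

Let $j>s$, and let $\mathcal P_j$ be any coarsening of $Y$ of level $j$. The induction hypothesis provides successive coarsenings $\mathcal P_{j-1},\dots,\mathcal P_0$ satisfying (24). We have $\Gamma_{j-i}\le K^{\beta i}\Gamma_j$, and $c_3L\le K^\beta/2$ for large $K$. Hence
$$E(g,\mathcal P_{j-i})\le2c_3LK^{\beta i}\big(\Gamma_j(g)+E(g,\mathcal P_j)\big).$$
Apply Lemma 3 with $P=P_{j-s}$ and $\mathcal N_l=\mathcal P_{j-s+1-l}$. Then
$$K^{2-s}H\le cLK^{1-s(1-\beta)}\big(\Gamma_j(g)+E(g,\mathcal P_j)\big),$$
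and the exponent of $K$ is at most $-1$. For large $K$ we conclude that
$$E(g,\mathcal P')\le\tfrac L2\,\Gamma_j(g)+\tfrac12E(g,\mathcal P_j).$$

The partition $\mathcal P'$ does not depend on $g$. Thus $\mathcal P_j\mapsto\mathcal P'$ maps a finite set into itself. Any periodic point of this map satisfies (25). ∎

### 4.6 Proof of Theorem 1

*Step 1. Finitely many functions.* Let $f_1,\dots,f_N\in W$ and $e_i>\|f_i|W\|^p$. Choose $J\ge N$ with $2^{N-J}\sum_ie_i\le\min_ie_i$. Take the kernels and $\mathcal P_J$ from Proposition 2, and construct $\mathcal P_{J-1},\dots,\mathcal P_0$ by Proposition 3.

Fix $i$ and put
$$x_j:=K^jE_\varphi(f_i/t_j,\mathcal P_j),\qquad y_j:=K^jD_\varphi(f_i/t_j,P_j).$$
For large $K$ we have $c_3LK^{a/q-1}\le1/2$. Then (3) and (24) give
$$x_j\le\tfrac12x_{j+1}+c_K\sum_{l\ge0}K^{-l/(4q)}\,y_{j-s-l}.$$
From now on $K$ is fixed and absorbed into the constants. By (9), (10) and the choice of $J$,
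$$\sum_{j\le N}x_j\le c\,e_i\quad(\varphi=\psi),\qquad\max_{j\le N}x_j\le c\,e_i\quad(\varphi(t)=t^p). \tag{26}$$

Let $f_{i,j}$ be equal to a median of $f_i$ on each cell of $\mathcal P_j$. Medians realize $E_\varphi$ up to a constant, for both $\varphi$ and all multiples of $f_i$. For $A\in\mathcal P_j$, $1\le j\le N$, let $d_A$ be the value of $(f_{i,j}-f_{i,j-1})/t_j$ on $A$. Then (26) implies
$$\sum_A\psi(|d_A|)+\max_j\sum_{A\in\mathcal P_j}|d_A|^p\le c\,e_i,\qquad\|f_i-f_{i,N}|L_p\|^p\le cK^{-Nrp}e_i. \tag{27}$$

*Step 2. Passage to the Haar system.* Represent the cells by nested intervals $I_A\subset[0,1]$ with $|I_A|=\mu(A)$. The functions
$$g_{i,N}:=f_{i,0}+\sum_{j=1}^N\sum_{A\in\mathcal P_j}d_A\,t_j1_{I_A},\qquad i\le N,$$
have the same joint distribution as the $f_{i,N}$.

Consider the matrix $(\lambda_I(t_j1_{I_A}))_{I,A}$. For $n\in\mathbb Z$ take its part with $2^n\le|I|K^j<2^{n+1}$. An entry vanishes unless $I$ contains an endpoint of $I_A$ in its interior. So this part has at most two nonzero entries in each column and at most $c\max(1,2^n)$ in each row. The entries are bounded by $c\,2^{n/q}\min(1,2^{-n})$.

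Its norm on $\ell_v$, $1\le v<q$, is therefore at most $c\,2^{n/q}\min(1,2^{-n/v})$. On $\ell_b$ it has the same bound as on $\ell_1$. These bounds decay geometrically in $|n|$. Each part connects a dyadic level with at most one level $j$.

We use $\ell_a$ for the $d_A$ with $|d_A|\le1$, $\ell_b$ for the others, and $\ell_p$ for the single levels. Then (27) shows that $g=g_{i,N}$ satisfies
$$\sum_I\psi(|\lambda_I(g)|)+\sup_n\sum_{|I|=2^{-n}}|\lambda_I(g)|^p\le c\,e_i. \tag{28}$$

*Step 3. The limit.* Choose a sequence $(f_i,e_i)$ which is dense in $\{(f,e):f\in W,\ e>\|f|W\|^p\}$ for the topology of $L_q\times\mathbb R$. We include a family separating the points of $X$. Note that
$$\Big\|\sum_{|I|=2^{-n}}\langle g,h_I\rangle h_I\Big|L_p\Big\|=2^{-nr}\Big(\sum_{|I|=2^{-n}}|\lambda_I(g)|^p\Big)^{1/p}. \tag{29}$$
By (27)–(29), the sequence $(g_{i,N})_N$ is relatively compact in $L_p(0,1)$ for each $i$. Along a diagonal subsequence it converges to some $g_i$, which again satisfies (28). By (27), the sequences $(g_i)_i$ and $(f_i)_i$ have the same distribution in $\mathbb R^{\mathbb N}$.

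The map $F=(f_i)_i:X\to\mathbb R^{\mathbb N}$ is Borel and injective. By the Lusin–Souslin theorem it has a Borel image and a Borel inverse. Hence $T:=F^{-1}\circ(g_i)_i$ is defined a.e., preserves the measure, and satisfies $f_i\circ T=g_i$.

By density and Fatou's lemma, (28) holds for $g=f\circ T$ and every $f\in W$, with $\|f|W\|^p$ in place of $e_i$. Applying it to $f/\tau$, we obtain
$$|\{I:|\lambda_I(f\circ T)|>\tau\}|\le c\,\tau^{-p}\|f|W\|^p .$$
This proves (2). ∎

### 4.7 Proofs of Theorems 2, 3 and Corollary 1

For a finite set $\Lambda$ of dyadic intervals, the sum $\sum_{I\in\Lambda}|I|^{-1/q}1_I$ is pointwise at most a constant times its largest term. So its $L_q$-norm is at most $c|\Lambda|^{1/q}$. Let $\lambda^*$ be the nonincreasing rearrangement of $(|\lambda_I(g)|)_I$. Grouping the coefficients by rank, we obtain the well-known estimate, cf. [9],
$$\Big\|g-\int_0^1g\,dt\,\Big|L_q\Big\|\le c\sum_{k\ge0}2^{k/q}\lambda^*_{2^k}. \tag{30}$$

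**Proof of Theorem 2.** We have $\langle f,\phi_I\rangle=\langle f\circ T,h_I\rangle$, and $f\mapsto f\circ T$ is an isometry of $L_2$. So $\Phi$ is a Parseval frame.

Both errors in the theorem are the images under $T_*$ of the corresponding errors for the Haar expansion of $f\circ T$. After removal of the $m-1$ largest coefficients, (2) gives $\lambda^*_k\le cS\max(k,m)^{-1/p}\|f|W\|$. Now (i) follows from (30). Part (ii) follows from (2) and (29). ∎

**Proof of Corollary 1.** By Remark 2(i), the map $f\mapsto f\circ T$ has norm at most $cS$ from $W$ into $B^r_{p,\infty}(0,1)$. We compose it with the embedding into $L_{p_1}(0,1)$ and with the contraction $T_*$. ∎

**Proof of Theorem 3.** Let $\varepsilon:=\min_A\|f|L_q\|$, which we may assume to be positive. By compactness of $A$, we can restrict $\mu$ to a set of finite measure and lose at most a factor $2$ in $\varepsilon$. Normalizing the measure does not change $\varepsilon/S$. So let $\mu(X)=1$.

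Let $\lambda(f)$ be the sequence consisting of $\int f\,d\mu$ and all $\lambda_I(f\circ T)$, divided by $S$. By Theorem 1, $\lambda$ is continuous from $W$ to $\ell_{p,\infty}$, and $\|\lambda(f)|\ell_{p,\infty}\|\le c$ on $A$. From (30) we get
$$\varepsilon/S\le c\,\|\lambda(f)|\ell_\infty\|^{1-p/q},\qquad f\in A .$$

As in [10] we use continuous thresholding. Let $\tau$ be a small constant times $(\varepsilon/S)^{q/(q-p)}$, and put
$$x_i(f):=\operatorname{sign}\lambda_i(f)\,\big(|\lambda_i(f)|-\tau\big)_+ .$$
For $f\in A$ this sequence is nonzero and has at most $k:=\lfloor c\tau^{-p}\rfloor\le c(S/\varepsilon)^{1/r}$ nonzero entries.

Choose distinct numbers $\zeta_i\in(0,1)$. The map
$$f\mapsto\Big(\sum_ix_i(f)\,\zeta_i^{\,l}\Big)_{l=0}^{k-1}$$
is odd and continuous on $A$. It does not vanish, since Vandermonde matrices are invertible. Hence $\operatorname{gen}A\le c(S/\varepsilon)^{1/r}$, which is (i).

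Parts (ii) and (iii) follow from (i) and Hölder's inequality, in the forms $\int V|f|^p\,d\mu\le\|V|L_{q/(q-p)}\|\,\|f|L_q\|^p$ and $\|f|L_p\|\le\mu(X)^r\|f|L_q\|$. ∎
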